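\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}

\begin{document}

\title{Robust synthesis under hidden disturbances of unknown size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller is \emph{robust} if the amount by which it violates its
specification is bounded by a function, the \emph{gain}, of the amount of
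disturbance. We study the synthesis of such controllers when disturbances
cannot be observed and no bound on them is known. Both amounts are functions of
the observable behaviour. They are given by nondeterministic automata which
either add up costs under a B\"uchi condition or record the peak of resettable
counters under a safety condition. This covers finite metric automata with an
adversary and output feedback, where the violation is the distance from the
observable behaviour to an $\omega$-regular language.

We prove that the existence of a robust controller is decidable in exponential
time, and that a polynomial gain is achievable whenever any gain is. The gain
can be made linear when disturbances are added up under state feedback, or are
measured by the Hamming distance to an $\omega$-regular assumption. In general
it cannot: we give a metric automaton whose best exponent is $\sqrt2$, and show
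that the existence of a linear gain is undecidable for general pairs of
automata. Robust synthesis also becomes undecidable if the specification may
refer to hidden states.
\end{abstract}

\maketitle

\section{Introduction}

Reactive software is designed against a model of its environment, and in
operation the model is violated. Control theory has a standard way of saying
what should happen next. If $e$ measures the disturbance and $s$ the resulting
deviation from correct behaviour, one asks for an inequality
\[
s\le\alpha(e),\qquad \alpha(0)=0,
\]
to be met by a single controller for disturbances of every size.

Majumdar, Render and Tabuada~\cite{MRT} brought this point of view to
$\omega$-regular synthesis by placing a metric on the states of an automaton.
Their strategies observe the state and have the disturbance as their only
opponent; further adversaries are left as an open direction. They also relate
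their notion to finite-gain stability, where $e$ is the accumulated
displacement of the state, and they apply it to transient faults.

In this paper we determine when such an inequality can be enforced, in a
setting with an adversary and with three further features. First, the
controller sees only outputs. It cannot tell when a disturbance occurs, and $e$
is the cost of the cheapest explanation of what it sees. Second, $s$ may be the
distance from the behaviour to the specification, that is, the cost of the
cheapest repair. This depends on the specification only as a language, so the
designer need not say which steps count as errors. The cheapest explanation and
the cheapest repair are both known only in hindsight. Third, the controller is
given no bound on $e$.

To see that the last point matters, suppose that the environment emits letters
$a$ and $b$, and that $e$ counts the rarer letter. The controller must at some
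time name, irrevocably, a letter that occurs only finitely often. Given a bound
$n$ on $e$, it waits until one letter has occurred $n+1$ times and names the
other. Without a bound it must name $b$ after some prefix of $a^\omega$, and
the environment can then continue with $b^\omega$. So every bound can be
handled, but no controller handles them all.

Our main result, Theorem~\ref{main}, applies when $e$ and $s$ are functions of
the observable behaviour defined by the cumulative or peak automata of
Section~\ref{prelim}. It states that the existence of a robust controller is
decidable in exponential time, and that $\alpha$ can then be taken polynomial.
Theorem~\ref{linear} gives a linear $\alpha$ in two basic cases. In particular,
for $\omega$-regular languages $L_0$ and $L$ one can decide whether some
controller ensures, for some constant $\sigma$, that all its behaviours $w$
satisfy
\begin{equation}\label{ag}
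\dist(w,L)\le\sigma\cdot\dist(w,L_0)
\end{equation}
in the Hamming distance. This is the classical synthesis problem for
``assumption implies guarantee'', with proportional degradation added.

The main theorem cannot be strengthened in the most obvious ways. Robust
controllers may need infinite memory, and the best exponent can be $\sqrt2$
(Section~\ref{example}). For general cumulative automata the existence of a
linear gain is undecidable (Theorem~\ref{undeclin}). If the specification may
refer to hidden states, so is the existence of any gain
(Theorem~\ref{undechid}).

The proof reduces synthesis to an $\omega$-regular game in which error
estimates are visible only through their relative order. The difficult
direction turns a winning strategy of the environment in that game into an
attack on a controller with an arbitrary gain. Numbers must be attached to the
estimates on line, with room left between them for later ones. But larger
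numbers let the controller wait longer, and waiting uses up room.
Section~\ref{converse} resolves this circularity with a Ramsey argument and a
well-founded construction of search trees.

\smallskip\noindent\textbf{Related work.}
Gains for finite-state systems were studied by Tarraf et al.~\cite{TMD}, Bloem
et al.~\cite{BGHJ} and Tabuada et al.~\cite{TBCSM}; see also the
survey~\cite{BEJK}. In these works the system error is read off the execution
step by step. Simulation distances~\cite{CHR} allow a repair, but it must be
chosen during the play. Resilient synthesis~\cite{HPSW,ET,NWZ} maximises the
number of observed faults tolerated without any violation. Specifications on
the observable behaviour are customary in output-feedback synthesis~\cite{MOS}.

Our error functions belong to the theory of regular cost functions~\cite{Col}.
In the domination games of that theory the bounds are announced, so a strategy
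may depend on them. Colcombet and G\"oller~\cite{CG} solve an extension with
announcements during the play, and Fijalkow et al.~\cite{FMMV} use cost
functions to solve assume-guarantee synthesis for Prompt-LTL. The example above
shows that announcing the bound changes the problem. We know of no earlier
decision procedure for one strategy that must serve all bounds, even for two
distance automata on finite words. When there is no controller, domination
between distance automata implies affine domination~\cite{CD};
Section~\ref{example} shows that this fails for games.

We borrow two techniques. Boja\'nczyk~\cite{Boj} reduces a boundedness problem
to an $\omega$-regular game, using a scoring of runs that goes back to
Colcombet and L\"oding~\cite{CL}. Exibard, Filiot and Khalimov~\cite{EFK} solve
one-sided games over $(\N,\le)$ by means of order constraints, monotone chains,
and an on-line assignment of numbers by repeated halving. Their assignment
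needs a constant bound on the depth of chains. Here the depth depends on the
numbers being assigned.

\section{Preliminaries}\label{prelim}

Fix finite sets $\Sigma$ of actions and $O$ of outputs, and let
$\Gamma=\Sigma\times O$. A \emph{strategy} is a function $S:O^*\to\Sigma$. Its
\emph{outcomes} are the words $w=w_0w_1\ldots\in\Gamma^\omega$ with
$w_t=(a_t,o_t)$ and $a_t=S(o_0\ldots o_{t-1})$.

\begin{definition}
Let $e,s:\Gamma^\omega\to\N\cup\{\infty\}$, and let $\alpha:\N\to\N$ be
nondecreasing with $\alpha(0)=0$. A strategy has \emph{gain} $\alpha$ if
$s(w)\le\alpha(e(w))$ for each outcome $w$ with $e(w)<\infty$. It is
\emph{robust} if it has some gain.
\end{definition}

Consider a nondeterministic finite automaton over $\Gamma$ with counters
$1,\dots,k$, where $k\ge1$, all initially zero. A transition leaves the
counters alone or performs one of two operations. The operation
$\mathsf{inc}_j$ adds one to counter $j$ and zeroes the counters below $j$. The
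operation $\mathsf{res}_j$ zeroes counters $1,\dots,j$. The \emph{value} of a
finite or infinite run is the supremum of the counter values along it. An
\emph{error automaton} is such an automaton of one of two kinds.
\begin{itemize}
\item A \emph{cumulative} automaton has one counter, no resets, and a B\"uchi
acceptance condition.
\item A \emph{peak} automaton has any number of counters and may reset them.
All its infinite runs are accepting.
\end{itemize}
We write $\B(w)$ for the least value of an accepting run of $\B$ on $w$, with
$\B(w)=\infty$ if there is none.

\begin{example}\label{plant}\textbf{[Metric automata with output feedback]}
We add an adversary and an output map to the model of~\cite{MRT}. A
\emph{metric automaton} $A$ has a finite state set $Q$ with an integer-valued
metric $d$, an initial state $q_0$, a finite set $Y$ of adversary inputs, and a
finite set $X$ of disturbances containing the null disturbance $\epsilon$. It
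has maps $\delta:Q\times\Sigma\times Y\times X\to Q$ and $h:Q\to O$. A trace
$q_{t+1}=\delta(q_t,a_t,y_t,x_t)$ produces the word with letters
$(a_t,h(q_{t+1}))$, and its \emph{total disturbance} is
\[
\sum_t d\bigl(\delta(q_t,a_t,y_t,\epsilon),\,q_{t+1}\bigr).
\]
Let $e_A(w)$ be the least total disturbance of a trace producing $w$. Since
gains are monotone, a strategy has gain $\alpha$ for $(e_A,s)$ exactly when
every controlled trace of total disturbance $n$ has $s\le\alpha(n)$.

Replacing each positive distance by $1$ changes $e_A$ by at most a constant
factor, which affects none of our statements. We do so throughout. Then $e_A$
is given by a cumulative automaton with state set $Q$. If $h$ is injective,
which is the case of \emph{state feedback}, this automaton can be taken
deterministic.
\end{example}

\begin{example}\label{distance}\textbf{[Distance to a language]}
Let $L\subseteq\Gamma^\omega$ be given by a B\"uchi automaton. Let $\dist(w,L)$
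be the least number of letters of $w$ that must be changed to obtain a word of
$L$. This function is cumulative: allow each transition to read any other
letter at the price of an increment. Weighting the changes by a finite-valued
metric on $\Gamma$ again only introduces a constant factor.
\end{example}

\begin{theorem}\label{main}
Let $e$ and $s$ be given by error automata, each of either kind. It is
decidable in exponential time whether a robust strategy exists. If one does,
then one can compute $\sigma,D\in\N$ and a program for a strategy with gain
$n\mapsto\sigma n^D$.
\end{theorem}

\begin{theorem}\label{linear}
In Theorem~\ref{main} one can take $D=1$ if $e$ is given by a deterministic
cumulative automaton, or if $e=\dist(\cdot,L_0)$ for an $\omega$-regular
language $L_0$.
\end{theorem}

Together these decide~\eqref{ag}. The problem in Theorem~\ref{main} is
EXPTIME-complete, since Example~\ref{plant} with $X=\{\epsilon\}$ includes
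safety games with imperfect information, which are EXPTIME-hard~\cite{BD}.

The following notions let us treat the two kinds of automata together. Fix $\B$
and $w$. A \emph{position} is a pair $(t,p)$ such that some run on
$w_0\ldots w_{t-1}$ ends in $p$. If $\B$ is cumulative, a set of positions is
\emph{conclusive} if it contains some $(t,p)$ such that $w_tw_{t+1}\ldots$ has
an accepting run from $p$ without increments. If $\B$ is a peak automaton, a
set of positions is conclusive if it is infinite. In both cases, using
K\"onig's lemma in the second, we have:
\begin{itemize}
\item[(C)] if every position of a conclusive set is reached by a run of value
at most $n$, then $\B(w)\le n$.
\end{itemize}

A \emph{selection rule} chooses, knowing only $w_0\ldots w_t$, a
$w_t$-transition into each position $(t+1,p)$ from a position at time $t$.
Tracing the choices backwards gives the \emph{selected run} to a position
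$(t,p)$. We denote its value by $\val_t(p)$.

\begin{lemma}\label{select}
Every error automaton $\B$ has a computable selection rule and a nondecreasing
polynomial $\varphi$ with the following property. If $\B(w)<\infty$, there are
a number $v\le\varphi(\B(w))$ and positions $(t,p_t)$, for all large $t$, such
that $\val_t(p_t)=v$ and every tail of this sequence of positions is
conclusive. If $\B$ is cumulative, selected runs have least value and
$v=\B(w)$.
\end{lemma}

\begin{proof}
For a cumulative automaton, select the last transition of a run of least value.
Take the $p_t$ on an optimal accepting run, after its last increment.

For a peak automaton we adapt the scores of~\cite{Boj,CL} so that no bound is
needed in advance. A \emph{score} is a tuple $(\ell,d_k,\dots,d_1)$ of natural
numbers with all $d_i\le\ell$. Scores are ordered lexicographically. Call
$\ell$ the level and $(\ell,d_k,\dots,d_j)$ the $j$-prefix. The empty run has
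score $(0,\dots,0)$. The operation $\mathsf{res}_j$ zeroes $d_j,\dots,d_1$, and
$\mathsf{inc}_j$ moves to the least score with a larger $j$-prefix. Both maps
are monotone, so we can select runs of least score on line.

A run of value at most $n$ has level at most $n$. Indeed, it can enter level
$n$ only with all digits zero. From then on each digit is at most the
corresponding counter, so $\mathsf{inc}_j$ always finds $d_j<n$ and causes no
carry. Conversely, a run of level at most $n$ has value at most
$\varphi(n)=(n+1)^{k+1}$. For while counter $j$ is not zeroed, the $j$-prefix
does not decrease, and it increases at each $\mathsf{inc}_j$.

Hence $\min_p\val_t(p)\le\varphi(\B(w))$ for all $t$. This minimum is
nondecreasing in $t$, so it is eventually constant. Let $p_t$ attain it.
\end{proof}

\section{The order game}\label{game}

Fix error automata $\E$ for $e$ and $\G$ for $s$, with state sets $P$ and $R$.
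Let $P_t$ and $R_t$ be the sets of states reachable after $t$ letters. The game
uses a finite set $K$ of \emph{registers}:
\begin{itemize}
\item a register $z$, which stands for zero;
\item for each $p\in P$, a register $m_p$ and, for each counter $j$ of $\E$, a
register $x_{p,j}$;
\item for each $r\in R$, a \emph{floor} $f_r$ and a \emph{ceiling} $c_r$.
\end{itemize}
Informally, $m_p$ and $x_{p,j}$ bound the value and the counters of a run of
$\E$ to $p$. The ceiling $c_r$ is a hypothetical size of the disturbance. The
controller may admit that its run of $\G$ to $r$ has become too costly for that
size, and the floor records the last such admission.

The registers hold no numbers in the game. Only their order is given. A
\emph{constraint} is a total preorder on $K\cup K'$, where the primed copies
denote the next values. In the \emph{initial order}, $z$ and the floors are
equal, and all other registers are equal to each other and larger. Round
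$t=0,1,\dots$ has three steps.
\begin{enumerate}
\item Controller chooses $a_t$, and then Environment chooses $o_t$.
\item For each $\hat r\in R_{t+1}$, Controller chooses a $w_t$-transition into
$\hat r$ from a \emph{parent} $r\in R_t$, and declares it \emph{paid} or
\emph{unpaid}.
\item Environment chooses a constraint $C_t$. It must order $K$ as $C_{t-1}$
orders $K'$, or by the initial order if $t=0$, and must satisfy the following
rules.
\end{enumerate}
\begin{itemize}
\item[(E1)] $z'=z$, and nothing is smaller than $z$.
\item[(E2)] If $\hat r$ has parent $r$, then $f'_{\hat r}=c_r$ if the
transition is paid, and $f'_{\hat r}=f_r$ otherwise.
\item[(E3)] Each $\hat p\in P_{t+1}$ has a $w_t$-transition from some
$p\in P_t$ such that $m'_{\hat p}\ge m_p$ and, for every $j$, we have
$z<x'_{\hat p,j}\le m'_{\hat p}$. Moreover $x'_{\hat p,j}\ge x_{p,j}$ unless
the transition zeroes $j$, and the inequality is strict if it increments $j$.
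\end{itemize}
Both players always have a legal move.

A \emph{realisation} of a finite or infinite play is a sequence of maps
$\nu_t:K\to\mathbb Q_{\ge0}$ with $\nu_t(z)=0$ such that $(\nu_t,\nu_{t+1})$
induces $C_t$. Every play has one, by density. It is \emph{integral} if its
values lie in $\N$. In an integral realisation, induction on $t$ using (E3)
gives a run of $\E$ to each position $(t,p)$ whose counters end below the
numbers $\nu_t(x_{p,j})$ and for which
\begin{equation}\label{upper}
\text{the value of the run is less than }\nu_t(m_p).
\end{equation}

A \emph{node} is a pair $(t,u)$ with $u\in K$. Nodes at equal or consecutive
times are compared by the constraints. A \emph{chain} is a sequence of nodes in
which time advances by $0$ or $1$ at each step. It is \emph{rising},
\emph{falling} or \emph{constant} if all its steps satisfy $\le$, $\ge$ or $=$
respectively. A \emph{line} is a constant chain that covers all large times and
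cannot be extended to an earlier time.

A \emph{squeeze} consists of a rising and a falling chain covering the same
times, such that no node of the first exceeds a node of the second with the
same time. Its \emph{depth} is the total number of strict steps. It is called
\emph{infinite} if its depth is. A play with an integral realisation has no
infinite squeeze.

A \emph{thread} is a sequence of states $r_t\in R_t$ over an interval of time,
each the parent of the next, together with the chosen transitions. It is a
\emph{stall} for counter $j$ of $\G$ if no transition is paid, no transition
zeroes $j$, and the chain of ceilings $(t,c_{r_t})$ is constant. The
\emph{cost} of the stall is its number of increments of $j$. It is called
\emph{infinite} if its cost is. A squeeze lies \emph{under} a stall if its
times are times of the stall and its nodes never exceed the ceiling.

Controller wins a play, with word $w$, if the following conditions hold.
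\begin{itemize}
\item[(W1)] Under every infinite stall lies an infinite squeeze.
\item[(W2)] If the play has no infinite squeeze, then:
\begin{itemize}
\item[(a)] $e(w)=0$ implies $s(w)=0$;
\item[(b)] for every line $\lambda$, if the positions $(t,p)$ with
$m_p\le\lambda$ at time $t$ form a conclusive set for $\E$, then the positions
$(t,r)$ with $f_r<\lambda$ at time $t$ form a conclusive set for $\G$.
\end{itemize}
\end{itemize}
In (b), $t$ ranges over the times covered by $\lambda$. Note that any infinite
squeeze releases Controller from (W2), while a stall is excused only by a
squeeze under it.

\begin{proposition}\label{regular}
One of the players has a finite-memory winning strategy in the order game. The
winner and such a strategy can be computed in exponential time.
\end{proposition}

\begin{proof}
The legal moves depend on $P_t$, $R_t$ and the current order, so the arena has
exponential size. Let the arena also give each class of equal registers a name
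in $\{1,\dots,2|K|\}$. A class equal to a class of the previous time inherits
its name. Any other class receives a name not used at the previous time. A
chain is then constant exactly when its name is, and lines correspond to the
names that are in use from some time on.

Condition (W1) says, for each name $i$, that if there is an infinite stall
whose ceiling is named $i$, then some infinite squeeze stays at or below the
class named $i$. Condition (b) is also one implication for each name. Each
premise and each conclusion is recognised by a nondeterministic B\"uchi
automaton with polynomially many states. It guesses a thread, a squeeze with
one pair of nodes per time, or a witness of conclusiveness. The same holds for
$e(w)=0$, for $s(w)=0$, and for the existence of an infinite squeeze.

Determinise these automata by Safra's construction and take the product. The
winning condition now depends only on which of polynomially many sets are
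visited infinitely often. A latest appearance record yields a parity game of
exponential size with polynomially many priorities. Such a game is positionally
determined and is solved in exponential time. See~\cite{Tho} for these standard
constructions.
\end{proof}

The plays consistent with a finite-memory strategy are the paths from an
initial vertex in a finite graph whose edges are labelled by rounds. We call it
the \emph{graph of the strategy}, and assume that each vertex determines the
current order on $K$.

\section{Polynomial and linear gains}\label{forward}

In this section Controller wins the order game. Fix a finite-memory winning
strategy, with graph $H$.

We use Simon's theorem~\cite{Sim}. Given a morphism from nonempty words to a
finite semigroup $M$, every word has a factorisation tree of height at most
$9|M|$ of the following form. The leaves are letters, and each inner node
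either has two children or has children that all map to the same idempotent.

\begin{lemma}\label{pump}
There is a computable $\eta$ such that the following holds in every play
consistent with the strategy. If all squeezes under a stall of finite duration
have depth at most $N$, then the stall has cost at most $(N+2)^\eta$.
\end{lemma}

\begin{proof}
Regard a stall for counter $j$ as a word whose letters consist of an edge of
$H$ and a transition of the thread. The \emph{type} of a nonempty stall
records:
\begin{itemize}
\item its first and last vertex of $H$, and its first and last state;
\item whether its cost is positive;
\item for any two pairs of registers, whether some squeeze under the stall
leads from the first pair at its beginning to the second pair at its end, and
whether one of positive depth does.
\end{itemize}
Squeezes can be cut and concatenated, so the type of a concatenation is
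determined by the types of its parts. With a zero for the words that are not
stalls, the types form a finite semigroup. Let $\eta$ bound the height given by
Simon's theorem, for all $j$.

Suppose that a node of the factorisation tree has $b\ge3$ children, of an
idempotent type $\tau$ with positive cost. Each child is a reachable cycle of
$H$. Repeating one forever gives a play consistent with the strategy that has
an infinite stall. By (W1) an infinite squeeze lies under it. This squeeze is
at the same pair of registers at two period boundaries, with a strict step in
between. Since $\tau$ is idempotent, $\tau$ records a squeeze of positive depth
from that pair to itself. Concatenating such squeezes across the $b$ children
gives $b\le N$.

So every node of positive cost has at most $N+2$ children, and the bound
follows.
\end{proof}

\begin{proposition}\label{poly}
One can compute a strategy $S$ with a gain of the form $\sigma n^D$.
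\end{proposition}

\begin{proof}
The strategy $S$ simulates a play of the order game. It takes Controller's
moves from the winning strategy and the outputs from the real environment. It
supplies the constraints itself, by maintaining an integral realisation.

Initially $z$ and the floors are $0$ and all other registers are $1$. Apply
Lemma~\ref{select} to $\E$, and define $\nu_{t+1}$ as follows.
\begin{itemize}
\item For $p\in P_{t+1}$, let $x_{p,j}$ be one more than counter $j$ at the end
of the selected run, and let $m_p$ be $1+\val_{t+1}(p)$.
\item Set the floors by (E2). Set $z$ and the registers of unreachable states
to $0$.
\item Let $V_t$ consist of the values of $\nu_t$ and the new values of all
$x_{p,j}$ and $m_p$. For $r\in R_{t+1}$, let $c_r$ be the least element of
$V_t$ above the new floor $f_r$, or one more than that floor if there is none.
\end{itemize}
The induced constraint satisfies (E1)--(E3). Each element of $V_t$ is a value
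of $\nu_t$ or the successor of one. Each value of $\nu_{t+1}$ lies in $V_t$ or
equals $1+\max V_t$. It follows that, at every time, the ceiling of a reachable
state is larger than its floor and no register lies strictly between them.

Thus a paid transition raises the floor. On an unpaid transition with floor $f$
and ceiling $c$, we have $c\in V_t$, and the only possible element of $V_t$
strictly between $f$ and $c$ is $f+1$. So the ceiling stays put or drops to
$f+1$, and it changes at most once between payments.

Consider a thread that starts at time $0$ and ends with floor at most $v$. It
is a run of $\G$. Remove the paid transitions and those that change the
ceiling. There are at most $2v+1$ of them, and at most $2v+2$ \emph{pieces}
remain. On each piece the floor $f\le v$ and the ceiling $c$ are constant. A
squeeze that stays at or below $c$ during the piece takes its values in
$\{0,\dots,f\}\cup\{c\}$, so its depth is at most $v+1$. A stretch of the
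thread on which counter $j$ is not zeroed meets each piece in a stall. By
Lemma~\ref{pump}, the value of the thread is at most
\[
\beta(v)=(2v+2)\bigl((v+3)^\eta+1\bigr).
\]

Now let $w$ be an outcome of $S$ with $e(w)<\infty$. The simulated play has an
integral realisation, so (a) and (b) of (W2) hold. Take
$v\le\varphi(e(w))$ and the positions $(t,p_t)$ from Lemma~\ref{select}. The
nodes $(t,m_{p_t})$ all have value $v+1$, and they extend to a line satisfying
the premise of (b). Hence the positions of $\G$ with floor at most $v$ form a
conclusive set. By (C),
\[
s(w)\le\beta(v)\le\beta(\varphi(e(w))).
\]
If $e(w)=0$, then $s(w)=0$ by (a). This gives the required gain.
\end{proof}

\begin{proposition}\label{lin}
In the two cases of Theorem~\ref{linear}, the strategy $S$ has a linear gain.
\end{proposition}

\begin{proof}
Here $\E$ is cumulative, so $x_{p,1}=m_p$ and $v=e(w)$. We claim that there is
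a computable constant $C$ with the following property. For every $w$ and
$v\ge1$, time can be cut into at most $Cv$ intervals, in each of which the
registers $m_p$ take at most $C$ distinct values not exceeding $v$.

If $\E$ is deterministic this is clear, since the value of its run is
nondecreasing. Otherwise $\E$ is as in Example~\ref{distance}, and each of its
paths can read any word of the right length. Choose $b\ge1$ such that the
$b$-th power of its Boolean adjacency matrix is idempotent. Put
$\val_t(p)=\infty$ for $p\notin P_t$. Then
\[
\val_{t'}(p)\le\val_t(p)+b
\qquad\text{if } b\le t'\le t \text{ and } t'\equiv t\pmod b.
\]
To see this, follow a cheapest run to $(t,p)$ for $t'-b$ steps. The length of
the remainder is a positive multiple of $b$, so the remainder can be replaced
by a path of length $b$.

For each $p$ and each residue $i$ modulo $b$, keep the running maximum of
$\min(\val_t(p),v)$ over the times $t\ge b$ with $t\equiv i$. Cut at time $b$
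and whenever one of these maxima changes. This makes $O(v)$ cuts. From time $b$
on, each value $\val_t(p)\le v$ is within $b$ of the corresponding maximum.
Before time $b$ all finite values are less than $b$. The claim follows.

Cut the pieces in the preceding proof at the ends of these intervals too,
removing the $O(v)$ transitions that cross them. There are still $O(v)$ pieces.
Within one of them, a value below the ceiling is at most $v$. If such a value
is present at time $t+1$ but not at time $t$, it is a value of some $m_p$. So
at most $|K|+C$ values up to the ceiling occur in the piece. By
Lemma~\ref{pump} its stalls have cost at most $(|K|+C+2)^\eta$. Hence
$\beta(v)$ can be replaced by $O(v)$.
\end{proof}

\section{The converse}\label{converse}

We now show that Controller wins the order game if a robust strategy exists.
Suppose that Environment has a finite-memory winning strategy, with graph $H$,
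and fix any nondecreasing $\theta:\N\to\N$.

Call a finite play with a realisation \emph{admissible} if it is consistent
with this strategy and, for all $n$, each stall whose ceiling has value at most
$n$ has cost at most $\theta(n)$. Let $\F$ be the family of finite sets
$Z\subseteq\N$ such that some admissible play contains a squeeze, one of whose
chains takes every value in $Z$. This family is closed under subsets.

\begin{lemma}\label{compact}
Every infinite subset of $\N$ has a finite subset outside $\F$.
\end{lemma}

\begin{proof}
Suppose that all finite subsets of $\{n_1<n_2<\cdots\}$ lie in $\F$. For each
$i$ take an admissible play $\pi_i$ with a squeeze whose \emph{marked} chain
takes the values $n_1,\dots,n_i$. Passing to a subsequence of the plays, assume
that the marked chain is always the rising one or always the falling one. For
each $l\le i$, choose in $\pi_i$ a node of the marked chain with value $n_l$
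and a node of the other chain at the same time. Call this pair
\emph{checkpoint} $l$.

The \emph{table} of a segment of a play records, for each counter $j$ and
states $r,\hat r$, whether a stall for $j$ leads from $r$ to $\hat r$ across
the segment, and whether one of positive cost does. Tables compose under
concatenation. In $\pi_i$, colour a pair $l<l'$ by the vertices of $H$ and the
registers at checkpoints $l$ and $l'$, together with the table of the segment
between them. There are finitely many colours. Passing to a diagonal
subsequence, assume that the colour of each pair is eventually constant in $i$.
By Ramsey's theorem we may thin out the $n_l$ so that all pairs have the same
eventual colour.

For large $i$, any given finite set of checkpoints now shares one vertex of $H$
and one pair of registers. Let $u$ be the register on the marked chain. Since
the values of $u$ differ, so do the times of these checkpoints. The times
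increase with $l$ in the rising case and decrease in the falling case. Looking
at three checkpoints shows that the common table $\tau$ is idempotent.

The segment between checkpoints $1$ and $2$ is a reachable cycle of $H$. Repeat
it forever. The resulting play is won by Environment. It has an infinite
squeeze, whose marked chain passes through $u$ at every period boundary and
makes a strict step in every period. So (W2) holds vacuously, and (W1) must
fail. Take an infinite stall with no infinite squeeze under it.

Its ceiling is smaller than $u$ at all late period boundaries. In the falling
case, if $u$ were at most the ceiling at some boundary, the rest of our squeeze
would lie under the stall. In the rising case, if $u$ were at most the ceiling
at infinitely many boundaries, the marked chain and the chain of ceilings would
form an infinite squeeze under the stall.

The stall is in the same state $r$ at two late boundaries, with an increment of
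its counter in between. As $\tau$ is idempotent, $\tau$ records a stall of
positive cost from $r$ to $r$. Moreover $c_r<u$ at the vertex of the
checkpoints. Now take $N>\theta(n_1)$, and $i$ so large that all pairs among
the first $N+1$ checkpoints of $\pi_i$ have their eventual colour. Concatenate
stalls from $r$ to $r$ across the $N$ segments between these checkpoints. The
result has cost at least $N$. At checkpoint $1$ its ceiling is smaller than
$n_1$. This contradicts the admissibility of $\pi_i$.
\end{proof}

A search in a binary search tree may leave the tree through a missing child. We
call this an \emph{exit}; the empty tree has one exit. Let $\Lo$ be the set of
numbers at which the search went right, and $\Hi$ the set at which it went
left. The next construction is in the spirit of the large intervals of Ketonen
and Solovay~\cite{KS}.

\begin{lemma}\label{tree}
For every $n$ there is a binary search tree on a finite interval of integers
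beginning at $n+1$ such that, at every exit, $\Lo\notin\F$ or $\Hi\notin\F$.
\end{lemma}

\begin{proof}
We prove the statement with $Z\cup\Lo$ in place of $\Lo$, for every finite $Z$
and every $n$ that bounds $Z$ from above. By Lemma~\ref{compact}, one cannot
add new largest elements to a set forever and remain in $\F$. So we may use
well-founded induction on $Z$.

If $Z\notin\F$, take the empty tree. Otherwise put $n_1=n+1$. Given $n_i$, let
$T_i$ be a tree for $Z\cup\{n_i\}$ and $n_i$, and let $n_{i+1}$ be the first
integer after $n_i$ and the elements of $T_i$. By Lemma~\ref{compact} there is
$J\ge1$ with $\{n_1,\dots,n_J\}\notin\F$. Make $n_J$ the root, $n_i$ the left
child of $n_{i+1}$, and $T_i$ the right subtree of $n_i$.

The exit to the left of $n_1$ has $\Hi=\{n_1,\dots,n_J\}$. Any other exit is an
exit of some $T_i$. Compared with $T_i$, its set $\Lo$ gains $n_i$ and its set
$\Hi$ can only grow. The induction hypothesis applies, because $\F$ is closed
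under subsets.
\end{proof}

\begin{proposition}\label{complete}
If a robust strategy exists, then Controller wins the order game.
\end{proposition}

\begin{proof}
Let $S$ have gain $\alpha$. Apply Lemma~\ref{select} to $\G$, and put
$\theta(n)=\varphi(\alpha(n))$. If Controller does not win, then Environment
has a finite-memory winning strategy, to which the two lemmas above apply. We
build a play consistent with that strategy, together with an integral
realisation, and show that Controller wins it.

\smallskip\noindent\emph{Controller's moves.}
Controller takes its actions from $S$ and its transitions from the selection
rule. In round $t$ it pays for the transition from $r$ to $\hat r$ exactly when
\[
\val_{t+1}(\hat r)>\theta(\nu_t(c_r)).
\]
The cost of a stall is at most the value of the selected run at its end, and
its last transition is unpaid. So a stall whose ceiling has value $c$ has cost
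at most $\theta(c)$. In particular, the play up to and including round $t$ is
admissible, however $\nu_{t+1}$ is chosen to realise $C_t$. By (E2) and
induction we also have, for $r\in R_t$,
\begin{equation}\label{floor}
\nu_t(f_r)=0\quad\text{or}\quad\val_t(r)>\theta(\nu_t(f_r)).
\end{equation}

\smallskip\noindent\emph{The realisation.}
Cut the positive integers into consecutive finite \emph{blocks}. Each block
consists of a tree as in Lemma~\ref{tree}, followed by one more number, its
\emph{roof}. For $n$ in a tree, let $\Lo(n)$ and $\Hi(n)$ be the sets of its
ancestors that are at most $n$ and at least $n$ respectively. Both include $n$.
For a roof, let both sets be empty. A block is \emph{opened} at the node that
first receives its roof. In $\nu_0$, the registers above $z$ receive the roof
of the first block. We maintain the following invariant.
\begin{itemize}
\item[(I)] If a node has value $n>0$, then the block of $n$ has been opened, at
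a node $(t_0,u_0)$ say. There are a rising chain from $(t_0,z)$ and a falling
chain from $(t_0,u_0)$, both ending at the given node, which take all values in
$\Lo(n)$ and in $\Hi(n)$ respectively.
\end{itemize}

Given $\nu_t$ and $C_t$, we treat the primed registers $u'$ one at a time. Call
a value \emph{present} if it occurs in $\nu_t$ or has already been assigned in
this round. If $C_t$ makes $u'$ equal to a present value, copy it and extend
both chains by one step. If $C_t$ puts $u'$ above all present values, open a
block beyond all those opened so far. In both cases (I) is preserved.

Otherwise, by (E1), $u'$ must lie strictly between two consecutive present
values $a<b$. Search the tree of the block of $b$. Go right at numbers $\le a$,
go left at numbers $\ge b$, and stop at any number in between. Let $\Lo$ and
$\Hi$ be the sets of numbers at which the search goes right and left.

The subtree at a visited number consists of all elements of the tree that lie
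above the earlier members of $\Lo$ and below the earlier members of $\Hi$.
Since the tree occupies an interval, the subtree at a member of $\Hi$ contains
$b$, and the subtree at a member of $\Lo$ contains $a$. Hence
$\Hi\subseteq\Hi(b)$. If $\Lo$ is nonempty, then $a$ belongs to the same tree
and $\Lo\subseteq\Lo(a)$.

Take the falling chain that (I) provides for $b$. Take the rising chain for
$a$, or, if $\Lo$ is empty, the chain that stays at $z$ from the opening of the
block. Extend both to the node $(t+1,u)$. They begin at the same time and end
at the same node, so they form a squeeze. They take all values in $\Hi$ and in
$\Lo$ respectively.

Suppose that the search reached an exit. Complete $\nu_{t+1}$ with rational
values realising $C_t$. The resulting play is admissible, so $\Lo\in\F$ and
$\Hi\in\F$. This contradicts the choice of the tree. Therefore the search stops
at an integer $n$ with $a<n<b$, which we assign to $u'$. Since
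$\Lo(n)=\Lo\cup\{n\}$ and $\Hi(n)=\Hi\cup\{n\}$, the two chains establish (I).

\smallskip\noindent\emph{Controller wins the play.}
There is no infinite stall, so (W1) holds. The word $w$ is an outcome of $S$
and $\alpha(0)=0$, so (a) holds. Let $\lambda$ be a line satisfying the premise
of (b), and let $n$ be its value. By~\eqref{upper} and (C) we have $e(w)<n$. In
particular $n\ge1$ and $s(w)\le\alpha(n)$. Lemma~\ref{select} gives positions
$(t,r_t)$ of $\G$ with $\val_t(r_t)\le\theta(n)$, every tail of which is
conclusive. By~\eqref{floor} and the monotonicity of $\theta$, their floors are
smaller than $n$. So (b) holds, and Environment's strategy was not winning.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{linear}]
By Propositions~\ref{poly} and~\ref{complete}, a robust strategy exists exactly
when Controller wins the order game. Proposition~\ref{regular} decides this,
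and Propositions~\ref{poly} and~\ref{lin} give the stated gains.
\end{proof}

\section{Example}\label{example}

We give a metric automaton $A$ and an $\omega$-regular language $L$ such that
$(e_A,\dist(\cdot,L))$ admits a gain in $O(n^D)$, for real $D>0$, exactly when
$D\ge\sqrt2$. Distinct states are at distance $1$, and there is a sink with
output $\bot$. We say that a step \emph{needs a disturbance} if its nominal
successor is the sink and only a disturbance leads to the intended successor.

The output has three phases. First the adversary produces $a^N$, for some
$N\ge1$. Then the controller produces
\[
b^{l_1}\#\,b^{l_2}\#\cdots b^{l_u}\#\qquad(u,l_1,\dots,l_u\ge1),
\]
with the automaton enforcing the format and echoing the symbols. Finally the
automaton repeats forever a \emph{mode} $1$, $2$ or $3$, which the adversary
chose secretly at the start.

In mode $1$ the adversary may secretly select one block $b^{l_i}$, each step of
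which needs a disturbance. If it selects none, the automaton enters the sink
when the second phase ends. In mode $2$ each $\#$ needs a disturbance, and in
mode $3$ each $a$ does.

Let $L$ consist of the words whose outputs end in $\bot^\omega$ or $a^\omega$,
or end in $1^\omega$ or $2^\omega$ and contain no $a$, or end in $3^\omega$ and
contain no $b$. If the second phase never ends, then $e=0$ and $s=\infty$, so a
robust controller must finish it. The three endings give
\[
\begin{array}{c|ccc}
\text{mode}&1&2&3\\\hline
e&\min_i l_i&u&N\\
s&N&N&\sum_i l_i
\end{array}
\]
and all other behaviours of $A$ have $s=0$.

Suppose that $s\le\sigma e^D$. The first two columns force
$u,l_i\ge(N/\sigma)^{1/D}$. The third then gives
$(N/\sigma)^{2/D}\le\sigma N^D$ for all $N$, so $D\ge\sqrt2$. Conversely, the
choice $u=l_i=\lceil N^{1/\sqrt2}\rceil$ achieves $s\le4e^{\sqrt2}$.

No finite-memory strategy is robust here. Such a strategy could finish the
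second phase only within a bounded number of steps, whereas $\alpha(u)\ge N$ is
required for every $N$.

\section{Undecidable variants}

\subsection{Linear gains}

\begin{theorem}\label{undeclin}
Given cumulative automata for $e$ and $s$, it is undecidable whether some
strategy has a gain of the form $\sigma n$.
\end{theorem}

\begin{proof}
We describe a finite-state protocol between the controller and the environment,
in which an illegal symbol is read as a fixed legal one. The protocol has
finitely many variables, which its steps may clear or increment but never read.
At certain points the environment may \emph{compare} two variables. It then
ends the protocol and chooses which of their values is $e$ and which is $s$. A
cumulative automaton computes such a value by guessing the variable and its
last clearing, and counting the later increments. If no comparison is made,
then $e=0$.

Take a deterministic two-counter machine with counters $\kappa_1,\kappa_2$,
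initially zero. The environment first raises a variable to a value $N\ge1$ of
its choice. Another variable holds the constant $1$. Variables $y_1,y_2$ start
at $1$ and are intended to hold $N^{\kappa_1},N^{\kappa_2}$.

In a \emph{multiplication} the controller writes a nonempty sequence of
nonempty blocks. A variable $l$ counts the letters of the current block, $u$
counts the blocks, and $g$ counts all the letters. After each block the
environment may compare $l$ with $N$. Instructions on counter $i$ are simulated
as follows.
\begin{itemize}
\item For an increment, the controller performs a multiplication. The
environment may compare $u$ with $y_i$. Then $g$ takes over the role of $y_i$.
\item For a zero test with decrement, the controller may claim zero, and the
environment may then compare $y_i$ with $1$. Otherwise the controller performs
a multiplication, the environment may compare $g$ with $y_i$, and $u$ takes
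over the role of $y_i$.
\end{itemize}
The roles are kept in the finite control. If no comparison is made, let $s=0$
when the choice of $N$ never ends or infinitely many instructions are
completed, and let $s=\infty$ otherwise. This is a B\"uchi condition.

If the machine does not halt, exact simulation gives $s=e$ on every outcome.
Suppose that it halts after $T$ steps and that some strategy has gain
$\sigma n$, with $\sigma\ge1$. Let the environment choose $N>\sigma^{2T+2}$ and
make no comparison. Then $e=0$, so every multiplication ends. Any two variables
that could have been compared are within a factor $\sigma$ of each other.
Therefore, after $t$ correctly simulated steps,
\[
\sigma^{-2t}\le y_i/N^{\kappa_i}\le\sigma^{2t}.
\]
For $t<T$ the next step is also correct. A false claim of zero would give
$N\sigma^{-2t}\le y_i\le\sigma$, and a decrement of an empty counter would give
$N\sigma^{-2}\le y_i\le\sigma^{2t}$. So the simulation halts, with $e=0$ and
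$s=\infty$, a contradiction. Thus a linear gain exists exactly when the machine
does not halt, which is undecidable~\cite{Min}.
\end{proof}

\subsection{Specifications on hidden states}

\begin{theorem}\label{undechid}
Let $A$ be a metric automaton as in Example~\ref{plant}, and let
$L\subseteq Q^\omega$ be $\omega$-regular. It is undecidable whether there are
a strategy and a gain $\alpha$ such that, for all $n$, every controlled trace
of total disturbance $n$ is within Hamming distance $\alpha(n)$ of $L$. The
same holds if $\alpha$ must be linear.
\end{theorem}

\begin{proof}
A \emph{reset machine} is a nondeterministic finite control with counters,
initially zero, which it may increment, decrement when positive, or reset. It
is undecidable whether its reachable counter values are bounded, since such
machines simulate reset nets, for which boundedness is undecidable~\cite{DFS}.

The adversary visibly spells out a run of a given reset machine. A counter is
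represented by the length of its latest \emph{list}, initially empty. A list
consists of \emph{entries} $[p,q)$, with $p,q\ge1$ written in unary. Each
instruction writes a new list for its counter. A reset writes the empty list.
An increment writes some \emph{copied} entries and then one new entry. A
decrement writes at least one copied entry, and the last is flagged as
discarded and is not part of the resulting list.

After each entry $[p,q)$ the controller may end the protocol with one of three
objections. Each objection comes with certain hidden traces. We call their
distance from $L$ their \emph{error}.
\begin{enumerate}
\item ``$q\le p$.'' There is a trace with disturbance $p$ and error $q$.
\item ``$p\le q^-$'', if the entry follows an entry $[p^-,q^-)$ written for the
same instruction. There is a trace with disturbance $q^-$ and error $p$.
\item For a copied entry: ``it meets no entry of the counter's previous list
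whose index has the same parity as its own.'' For each previous entry $[p',q')$
of that parity there is a trace with disturbance $p+p'$ and error $\min(q,q')$.
\end{enumerate}
Between instructions the adversary may instead end with a \emph{report} on a
counter. There is then a trace with disturbance $1$ whose error is the length
of that counter's list. All other traces have error $0$.

To obtain this behaviour, let the adversary secretly guess the ending and the
blocks it concerns. Each step of a block counted as disturbance needs a
disturbance, in the sense of Section~\ref{example}, and so does a report. Steps
counted as error carry two hidden labels $a$ and $b$, except that in (3) the
block $q'$ carries only $a$ and the block $q$ only $b$. A trace whose guesses
are confirmed ends in a special absorbing state. No other trace does. Let $L$
require, of every sequence that is eventually always in this state, that $a$
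never occurs or $b$ never occurs. The error of such a trace is the smaller of
the two numbers of occurrences, as desired.

Suppose that the machine is bounded by $B\ge1$. Let the controller object as
soon as an objection is true. Each resulting error is then at most the
disturbance. As long as no objection is true, the entries written for an
instruction are nonempty, disjoint and increasing. Choose for each copied entry
a previous entry of the same parity that it meets. The chosen indices are
nondecreasing and alternate in parity, so they are distinct. Hence there are at
most as many copied entries as previous ones. By induction, the instructions
form a run of the machine whose counters bound the list lengths. Reports have
error at most $B$, and the gain is $Bn$.

Suppose that the machine is unbounded and that some strategy has gain $\alpha$.
Put $p_1=1$, $q_i=\alpha(2p_i)+1$ and $p_{i+1}=\alpha(q_i)+1$. Let the
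adversary follow a run that takes a counter above $\alpha(1)$, always writing
$[p_i,q_i)$ as the $i$-th entry. Any objection would violate the gain; in case
(3) use the $i$-th entry of the previous list. So the strategy never objects,
and the final report violates the gain.
\end{proof}

\section{Application: Transient faults}

Majumdar et al.~\cite{MRT} consider infinitely many faults that are at least
$N$ steps apart. Peak automata allow faults to arrive in bursts of unknown
size. Call a step of a metric automaton \emph{faulty} if it does not reach its
nominal successor. A \emph{burst} is a maximal group of faulty steps not
separated by $N$ consecutive fault-free steps.

\begin{corollary}
Let $A$ be a metric automaton as in Example~\ref{plant}, let $F\subseteq O$,
and let $N,T\ge1$. It is decidable whether there are a strategy and a gain
$\alpha$ with the following property. For every $n$, on each controlled trace
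whose bursts contain at most $n$ faults, the output never stays outside $F$ for
more than $T+\alpha(n)$ consecutive steps. If so, $\alpha$ can be taken
polynomial.
\end{corollary}

\begin{proof}
The automaton $\E$ guesses a trace, counts faults, and resets after $N$
fault-free steps. The automaton $\G$ counts consecutive steps outside $F$
beyond the first $T$, and resets in $F$. Both are peak automata, so
Theorem~\ref{main} applies.
\end{proof}

More generally, any two regular cost functions may be used to score the finite
prefixes of a behaviour. Up to a monotone rescaling, these are the functions on
finite words computed by our counter automata with a set of final
states~\cite{Col}.

\begin{corollary}
Let $f,g:\Gamma^*\to\N\cup\{\infty\}$ be computed by such automata. It is
decidable whether there are a single strategy and a nondecreasing
$\alpha:\N\to\N$ such that $g(u)\le\alpha(f(u))$ for every prefix $u$ of an
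outcome with $f(u)<\infty$. If so, $\alpha$ can be taken polynomial.
\end{corollary}

\begin{proof}
Add an output that ends the word. On this output, final states move to an
absorbing state and all other states have no transition. In the automaton for
$f$, let this move increment a counter. This changes values by at most one and
makes them positive, so the requirement $\alpha(0)=0$ has no effect. To the
automaton for $g$ add a run of value zero on the words that never end. Now
apply Theorem~\ref{main} to the two peak automata.
\end{proof}

\section{Discussion}

For cumulative and peak errors on the observable behaviour, robust synthesis is
decidable with no prior bound on the disturbance and no restriction on the gain
or on the controller's memory. The order game depends only on comparisons
between errors. Asking for a linear gain makes their products meaningful as
well, and this is the source of undecidability in Theorem~\ref{undeclin}.

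Two questions are not settled here. The first concerns automata that combine
resets with an arbitrary B\"uchi condition. These can express measures such as
the limit superior of the burst sizes, and the proof of Lemma~\ref{select} does
not cover them. The second is whether a linear gain is decidable for the
particular pairs $(e_A,\dist(\cdot,L))$ with output feedback. The proof of
Theorem~\ref{undeclin} uses a more general system error, while
Section~\ref{example} shows that for these pairs a robust strategy need not
yield a linear gain.

\begin{thebibliography}{99}

\bibitem{BD} D.~Berwanger and L.~Doyen. On the power of imperfect information.
In \emph{FSTTCS}, 2008.

\bibitem{BEJK} R.~Bloem, R.~Ehlers, S.~Jacobs, and R.~K\"onighofer. How to
handle assumptions in synthesis. arXiv:1407.5395, 2014.

\bibitem{BGHJ} R.~Bloem, K.~Greimel, T.~A. Henzinger, and B.~Jobstmann.
Synthesizing robust systems. In \emph{FMCAD}, pages 85--92, 2009.

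\bibitem{Boj} M.~Boja\'nczyk. Star height via games. In \emph{LICS}, 2015.
arXiv:1708.03603.

\bibitem{CHR} P.~\v{C}ern\'y, T.~A. Henzinger, and A.~Radhakrishna. Simulation
distances. In \emph{CONCUR}, pages 253--268, 2010.

\bibitem{Col} T.~Colcombet. The theory of stabilisation monoids and regular
cost functions. In \emph{ICALP}, pages 139--150, 2009.

\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of distance
automata. In \emph{STACS}, 2013.

\bibitem{CG} T.~Colcombet and S.~G\"oller. Games with bound guess actions. In
\emph{LICS}, pages 257--266, 2016.

\bibitem{CL} T.~Colcombet and C.~L\"oding. The nesting-depth of disjunctive
$\mu$-calculus for tree languages and the limitedness problem. In \emph{CSL},
pages 416--430, 2008.

\bibitem{DFS} C.~Dufourd, A.~Finkel, and Ph.~Schnoebelen. Reset nets between
decidability and undecidability. In \emph{ICALP}, 1998.

\bibitem{ET} R.~Ehlers and U.~Topcu. Resilience to intermittent assumption
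violations in reactive synthesis. In \emph{HSCC}, 2014.

\bibitem{EFK} L.~Exibard, E.~Filiot, and A.~Khalimov. Church synthesis on
register automata over linearly ordered data domains. arXiv:2004.12141, 2020.

\bibitem{FMMV} N.~Fijalkow, B.~Maubert, A.~Murano, and M.~Vardi.
Assume-guarantee synthesis for prompt linear temporal logic. In \emph{IJCAI},
pages 117--123, 2020.

\bibitem{HPSW} C.-H. Huang, D.~Peled, S.~Schewe, and F.~Wang. Rapid recovery
for systems with scarce faults. arXiv:1210.2449, 2012.

\bibitem{KS} J.~Ketonen and R.~Solovay. Rapidly growing Ramsey functions.
\emph{Annals of Mathematics}, 113:267--314, 1981.

\bibitem{MOS} R.~Majumdar, N.~Ozay, and A.-K. Schmuck. On abstraction-based
controller design with output feedback. arXiv:2002.02687, 2020.

\bibitem{MRT} R.~Majumdar, E.~Render, and P.~Tabuada. A theory of robust
software synthesis. arXiv:1108.3540, 2011.

\bibitem{Min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}.
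Prentice Hall, 1967.

\bibitem{NWZ} D.~Neider, A.~Weinert, and M.~Zimmermann. Synthesizing optimally
resilient controllers. In \emph{CSL}, 2018.

\bibitem{Sim} I.~Simon. Factorization forests of finite height.
\emph{Theoretical Computer Science}, 72:65--94, 1990.

\bibitem{TBCSM} P.~Tabuada, A.~Balkan, S.~Y. Caliskan, Y.~Shoukry, and
R.~Majumdar. Input-output robustness for discrete systems. In \emph{EMSOFT},
2012.

\bibitem{TMD} D.~C. Tarraf, A.~Megretski, and M.~A. Dahleh. A framework for
robust stability of systems over finite alphabets. \emph{IEEE Transactions on
Automatic Control}, 53(5):1133--1146, 2008.

\bibitem{Tho} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of
Formal Languages}, volume~3. Springer, 1997.

\end{thebibliography}

\end{document}
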